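\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newenvironment{proof}{{\it Proof}\quad}%
{\nopagebreak\hspace*{\fill}$\square$\par\bigbreak}

\begin{document}

\title{Energy functions for the large system limits of
two-chunk file-sharing systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Norros, Reittu and Eirola proved that the large system limit of their
Enforced Friedman file-sharing system is globally asymptotically stable.
We give a short proof, which consists of differentiating one explicit
function and applying the invariance principle. The same method shows
that the limit of their Delayed Friedman system is globally
asymptotically stable; they had proved local stability and left the
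global question open. In the delayed system the distance to equilibrium
has exact order $1/\sqrt t$, unless the initial state is symmetric in
the two chunks. All results concern the deterministic limits, with any
positive input rate and with both chunks initially present.
\end{abstract}

\section{Introduction}\label{intro}

A file consisting of two chunks is to be spread among peers who arrive
with nothing, look for chunks by contacting each other at random, and
depart as soon as they have both. Random contact models of file sharing
go back to Massouli\'e and Vojnovi\'c \cite{MV}. Their weak point is
that one chunk can become rare and stay rare, so that the peers waiting
for it pile up; see Hajek and Zhu \cite{HZ}.

Norros, Reittu and Eirola \cite{NRE} compared five rules for choosing
the first chunk. Their main result is that under the last one, the
Enforced Friedman rule, the differential equations describing a large
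population have a globally asymptotically stable equilibrium
\cite[Proposition 3.8]{NRE}. (Numbering and comparisons refer to the
arXiv version.) Their proof follows a measure $\beta$ of the imbalance
between the chunks through several stages. It excludes escape in finite
time, derives an integral estimate, obtains $\liminf\beta<1$ by
contradiction, and improves this to $\limsup\beta<1$ and then to
$\beta\to0$. A comparison lemma for linear equations with variable
coefficients is needed along the way and again at the end. For the
competing Delayed Friedman rule they proved local asymptotic stability
by a center manifold and normal form computation
\cite[Proposition 3.7]{NRE}, and reported that they had found neither a
Lyapunov function nor another proof of global stability.

Later work has dealt with the stochastic systems. O\u{g}uz, Anantharam
and Norros stated a quadratic Foster--Lyapunov function for the
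two-chunk system with triple sampling \cite[Theorem 5.1]{OAN1}, and
proved stability of such protocols for any number of chunks
\cite{OAN2}. These are results on positive recurrence, and they do not
give convergence of the limiting differential equations. We know of no
proof of that convergence other than the one in \cite{NRE}.

Here we show that each of the two limits dissipates an explicit energy.
For the Enforced Friedman system, a single identity, (\ref{Vdot}) below,
replaces all the stages listed above and the comparison lemma. For the
Delayed Friedman system, a similar identity gives global asymptotic
stability, and also the rate of convergence without any center manifold.
The variables $\rho$ and $\beta=\theta^2$ used below are taken from
\cite{NRE}. The general method, kinetic plus potential energy combined
with the invariance principle \cite{BK,LaSalle}, is classical, as are
Volterra's potentials of the form $\rho-c\log\rho$. Our contribution is
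the two particular functions.

Section \ref{prelisec} fixes notation and states the invariance
principle. Section \ref{modelsec} treats the two models in turn, and
Section \ref{conclsec} comments on the scope of the results.

\section{Definitions and preliminaries}\label{prelisec}

In both models, $\lambda>0$ is the input rate, and $x>0$ and $y>0$ are
the amounts of peers holding only chunk 0 and only chunk 1, respectively.
We write
$$
\rho=x+y,\qquad k=\frac{xy}{\rho^2},\qquad\theta=\frac{x-y}{\rho},
\qquad\text{so that}\quad 4k=1-\theta^2.
$$
Since $k\rho\le x,y\le\rho$, bounds on $\rho$, $1/\rho$ and $1/k$
confine $(x,y)$ to a compact subset of $(0,\infty)^2$.

Let $F$ be a smooth vector field on an open set $U\subset\R^d$, and let
$\Omega\subset U$ be a set that solutions of $\dot s=F(s)$ do not leave
as long as they exist. We call an equilibrium $s^*$ {\em globally
asymptotically stable in $\Omega$} if every solution starting in
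$\Omega$ exists for all $t\ge0$ and tends to $s^*$, and solutions
starting near $s^*$ stay near it. There is then no other equilibrium in
$\Omega$.

Our tool is the following textbook principle of Barbashin, Krasovskii
and LaSalle \cite{BK,LaSalle}. Its short proof is recalled in the
Appendix.

\begin{lemma}\label{invlemma}
Let $V:U\to\R$ be smooth, with compact sublevel sets
$\{s\in\Omega:V(s)\le c\}$ and with $\dot V=\nabla V\cdot F\le0$ in
$\Omega$. If the only solution $[0,\infty)\to\Omega$ along which
$\dot V\equiv0$ is the constant $s^*$, then $s^*$ is globally
asymptotically stable in $\Omega$.
\end{lemma}

\section{Models and results}\label{modelsec}

\subsection{Enforced Friedman system}\label{enfsec}

In this model an empty peer samples three peers, and downloads a chunk
if it appears exactly once in the sample. Otherwise it tries again
later. With $z$ the amount of empty peers, the large system limit is
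\begin{equation}\label{enf}
\dot z=\lambda-\frac{3xyz}{\rho^2},\qquad
\dot x=\frac{3xy^2z}{\rho^3}-\frac{xy}{\rho},\qquad
\dot y=\frac{3x^2yz}{\rho^3}-\frac{xy}{\rho}.
\end{equation}
We take $U=\{x,y>0\}\subset\R^3$ and $\Omega=U\cap\{z\ge0\}$. Solutions
do not leave $\Omega$, because $\dot z=\lambda>0$ when $z=0$. The next
statement contains \cite[Proposition 3.8]{NRE} in full.

\begin{proposition}\label{enfprop}
For every $\lambda>0$, the point
$(z,x,y)=(\frac43\lambda,\lambda,\lambda)$ is the only equilibrium of
(\ref{enf}) in $\Omega$, and it is globally asymptotically stable in
$\Omega$. The eigenvalues of the linearised system are
$-\frac34,-\frac12,-\frac12$.
\end{proposition}

\begin{proof}
Put $w=3z-2\rho$. From (\ref{enf}),
\begin{gather*}
\dot\rho=kw,\qquad\dot w=3\lambda-6k\rho-5kw,\\
\ddt\log(k\rho^4)=\frac{\dot x}{x}+\frac{\dot y}{y}+\frac{2\dot\rho}{\rho}
=(1-2k)\frac{3z}{\rho}-1+\frac{2kw}{\rho}=\frac{w}{\rho}+\theta^2.
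\end{gather*}
Hence the function
$$
V=\frac{w^2}{6\rho}+(2\rho-4\lambda\log\rho)+\lambda\log\frac1k
$$
satisfies
\begin{align}
\dot V&=\frac{w}{3\rho}(3\lambda-6k\rho-5kw)-\frac{kw^3}{6\rho^2}
+2kw-\lambda\Big(\frac w\rho+\theta^2\Big)\nonumber\\
&=-\frac{k(3z+8\rho)}{6\rho^2}\,w^2-\lambda\theta^2\ \le\ 0.\label{Vdot}
\end{align}
Each of the three terms of $V$ is bounded below, so a bound on $V$ bounds
$\rho$, $1/\rho$, $1/k$ and $|w|$. The sublevel sets are therefore
compact. If $\dot V\equiv0$ along a solution, then $\theta\equiv w\equiv0$,
and $\dot w=0$ gives $\rho=2\lambda$. Thus $x=y=\lambda$ and
$z=\frac43\lambda$, and Lemma \ref{invlemma} applies.

For the eigenvalues, use the coordinates $z$, $\rho$, $u=x-y$, in which
$$
\dot z=\lambda-3kz,\qquad\dot\rho=k(3z-2\rho),\qquad
\dot u=-\frac{3kz}{\rho}\,u .
$$
Since $k=\frac14+O(u^2)$, the Jacobian at the equilibrium is triangular
with diagonal $-\frac34,-\frac12,-\frac12$.
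\end{proof}

{\em Remark:} The function $V$ is an energy, with $\rho$ as position and
$w$ as momentum. The term $\lambda\log(1/k)$ is a barrier against the
extinction of a chunk. The kinetic term is weighted so that its
derivative cancels the indefinite term $\lambda w/\rho$ coming from the
logarithms.

\subsection{Delayed Friedman system}\label{delsec}

Here a new peer samples one peer on arrival, and commits itself to
downloading first the chunk that this peer lacks. If $a$ and $b$ are the
amounts of empty peers committed to chunk 0 and chunk 1, the large system
limit is
\begin{equation}\label{del}
\dot a=\frac{\lambda y-ax}{\rho},\quad
\dot b=\frac{\lambda x-by}{\rho},\quad
\dot x=\frac{(a-y)x}{\rho},\quad
\dot y=\frac{(b-x)y}{\rho}.
\end{equation}
Now $U=\{x,y>0\}\subset\R^4$ and $\Omega=U\cap\{a,b\ge0\}$. Solutions do
not leave $\Omega$, because $\dot a>0$ when $a=0$ and $\dot b>0$ when
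$b=0$.

\begin{proposition}\label{delprop}
For every $\lambda>0$, the equilibrium
$(\lambda,\lambda,\lambda,\lambda)$ of (\ref{del}) is globally
asymptotically stable in $\Omega$.
\end{proposition}

\begin{proof}
Put $n=a+x+b+y$, $\delta=a+x-b-y$ and $v=\dot\rho$. From (\ref{del}),
\begin{equation}\label{osc}
\dot n=\lambda-2k\rho,\qquad\dot\delta=-\lambda\theta,\qquad
\dot\theta=2k\Big(\frac{\dot x}x-\frac{\dot y}y\Big)=\frac{2k\delta}{\rho},
\qquad\frac{\dot k}{k}=-\frac{\delta\theta}{\rho},
\end{equation}
and
$$
v=\frac{(a+x)x+(b+y)y}{\rho}-\rho=\frac{n+\delta\theta}{2}-\rho .
$$
In particular, $(\rho,v,\delta,\theta)$ are smooth coordinates on $U$.
Differentiating the last formula and using $1-\theta^2=4k$ gives
\begin{equation}\label{vdot}
\dot v+v=k\Big(2\lambda-\rho+\frac{\delta^2}{\rho}\Big).
\end{equation}
Define
$$
W=\frac{v^2}{2k\rho}+\frac{\delta^2}{\rho}+(\rho-2\lambda\log\rho)
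+2\lambda\log\frac1k .
$$
By (\ref{osc}) and (\ref{vdot}),
\begin{gather*}
\ddt\,\frac{v^2}{2k\rho}
=\frac{v\dot v}{k\rho}-\frac{v^2}{k\rho}\cdot\frac{v-\delta\theta}{2\rho},\\
\ddt\Big(W-\frac{v^2}{2k\rho}\Big)
=-\frac v\rho\Big(2\lambda-\rho+\frac{\delta^2}{\rho}\Big)
=-\frac{v(\dot v+v)}{k\rho}.
\end{gather*}
Adding these, and noting that $|\delta\theta|\le n$ in $\Omega$, we get
\begin{equation}\label{Wdot}
\dot W=-\frac{v^2}{k\rho}\cdot\frac{2\rho+n-\delta\theta}{4\rho}
\ \le\ -\frac{v^2}{2k\rho}.
\end{equation}
As before, a bound on $W$ bounds $\rho$, $1/\rho$, $1/k$, $|\delta|$ and
$|v|$, and hence $n$, so the sublevel sets are compact. If
$\dot W\equiv0$ along a solution, then $v\equiv0$. Thus $\rho$ is
constant, and by (\ref{vdot}) so is $\delta$. Then (\ref{osc}) gives
$\theta\equiv0$ and $\delta\equiv0$, and (\ref{vdot}) gives
$\rho=2\lambda$. These are the coordinates of the equilibrium, and Lemma
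\ref{invlemma} applies.
\end{proof}

The $1/\sqrt t$ decay found near the equilibrium in
\cite[Proposition 3.7]{NRE} can be obtained from (\ref{Wdot}) by
averaging. Symmetric initial states have to be set apart, since they
converge faster.

\begin{proposition}\label{rateprop}
Let $\lambda>0$, and let $D_t$ be the distance to the equilibrium of a
solution of (\ref{del}) starting in $\Omega$. If $a_0=b_0$ and
$x_0=y_0$, then $D_t=O((1+t)e^{-t/2})$. Otherwise
$$
\lim_{t\to\infty}t\left((a+x-b-y)^2+(x-y)^2\right)=200\lambda^2,
$$
and $D_t\sqrt t$ ultimately stays between two positive constants.
\end{proposition}

\begin{proof}
Dividing all four variables by $\lambda$, we may assume $\lambda=1$. By
Proposition \ref{delprop}, $(\rho-2,v,\delta,\theta)\to0$, and $D_t$ is
comparable to the norm of this vector. By (\ref{osc}),
$\zeta=\delta+2i\theta$ satisfies
$$
\dot\zeta=\frac i2\,\zeta+i\Big(\frac{4k}{\rho}-\frac12\Big)\delta
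=\Big(\frac i2+o(1)\Big)\zeta .
$$
In particular, $\zeta$ vanishes either always or never. The first case
is the symmetric one. There (\ref{vdot}) reads
$\ddot\rho+\dot\rho+\frac14(\rho-2)=0$, which gives the stated bound.

In the second case write $\zeta^2=Ae^{i\varphi}$, with
$A=\delta^2+4\theta^2$ and $\varphi$ continuous. Then $\dot A/A\to0$,
$\dot\varphi\to1$ and $\delta^2=\frac12A(1+\cos\varphi)$. The function
$$
P(\varphi)=\frac14+\frac{4\sin\varphi-3\cos\varphi}{100}
\qquad\text{solves}\qquad
P''+P'+\frac P4=\frac{1+\cos\varphi}{16}.
$$
Put $f=(\rho-2)/A-P(\varphi)$ and $g=v/A-P'(\varphi)$. Since
$k\to\frac14$ and $\rho\to2$, equation (\ref{vdot}) gives
$$
\dot f=g+\eta_1,\qquad\dot g=-g-\frac f4+\eta_2,\qquad
|\eta_j|\le o(1)\,(1+|f|+|g|).
$$
For $Q=f^2+(f+2g)^2$ it follows that
$$
\dot Q\le f(f+2g)-Q+o(1)(1+Q)\le-\frac Q2+o(1)(1+Q),
$$
so $Q\to0$. Thus $\rho-2=O(A)$ and $v=A\,(P'(\varphi)+o(1))$.

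The excess of $W$ over its equilibrium value is therefore
$$
E=\frac{v^2}{2k\rho}+\frac{\delta^2}{\rho}
+\Big(\rho-2-2\log\frac\rho2\Big)-2\log(1-\theta^2)=\frac A2+O(A^2).
$$
By (\ref{Wdot}), $\dot E=-(2+o(1))v^2$, and hence
$$
\ddt\,\frac1E=8P'(\varphi)^2+o(1).
$$
The mean of $(P')^2$ over a period is $1/800$, and $\dot\varphi\to1$.
Integration gives $1/E\sim t/100$, that is, $A\sim200/t$. Both claims
follow, because $x-y=(2+o(1))\theta$ and $D_t$ is comparable to
$\sqrt A$.
\end{proof}

{\em Remark:} In the normalisation of \cite{NRE}, the constant 200
corresponds to a coefficient $-\frac4{25}$ in the last display of the
proof of their Proposition 3.7, where $-\frac{32}9$ is printed. Their
argument uses only the sign of this coefficient.

\section{Concluding remarks}\label{conclsec}

Both rules bring the large system limit to equilibrium from every state
in which the two chunks are present, but they do so at very different
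speeds. The two identities show why. In (\ref{Vdot}) the imbalance
$\theta$ dissipates energy directly. In (\ref{Wdot}) energy is lost only
through changes of $x+y$, which near the equilibrium are of second order
in the imbalance, and so the oscillations die out slowly.

Nothing above concerns the stochastic systems. In particular, we do not
decide whether the stochastic Delayed Friedman system is positive
recurrent. The function $W$ is singular where a chunk is absent, and
would need to be modified there before it could serve that purpose.

\appendix
\section{Appendix}

\begin{proof} of Lemma \ref{invlemma}.
A solution $s_t$ starting in $\Omega$ stays in a compact sublevel set.
It therefore exists for all $t\ge0$, and $V(s_t)$ decreases to a finite
limit $c$. Let $p=\lim_j s_{t_j}$, with $t_j\to\infty$, be any of its
limit points. By continuous dependence on the initial state, the value
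of $V$ at time $t$ on the solution from $p$ is $\lim_jV(s_{t_j+t})=c$.
So $\dot V\equiv0$ along that solution, and $p=s^*$. Hence $s_t\to s^*$.

It follows that $V(s_0)>V(s^*)$ for $s_0\ne s^*$. The compact sets
$\{s\in\Omega:V(s)\le V(s^*)+\epsilon\}$ are thus forward invariant
neighbourhoods of $s^*$ in $\Omega$ that shrink to $s^*$ as
$\epsilon\downarrow0$.
\end{proof}

\end{document}
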